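# Tight Query Bounds for Verifier-Assisted Constrained Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained generation asks for a string that satisfies a constraint and has positive probability under an autoregressive model. Botta et al. (2025) showed that for one constraint, parity, this takes $\Omega(2^D)$ model calls at length $D$. We determine the query complexity of *every* constraint up to universal constant factors, for every vocabulary and every promised success probability, with sample access or logit access. The optimal algorithm drafts strings from left to right and checks them from right to left.

We then add a noisy verifier that scores whether the model can still succeed from a prefix, and we determine the exponent of the complexity for every constraint. For constraints of entropy rate $h$, including parity, the exponential lower bound survives exactly when the verifier supplies fewer than $h$ nats per token. Above this threshold we find the complexity up to constant factors. It is $\Theta(D)$, $\Theta(D\log D)$ or $\Theta(D^{\alpha/(1-\alpha)})$, where $\alpha$ is the order at which the verifier's Rényi divergence equals $h$. A backtracking algorithm attains these bounds.

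## 1 Introduction

Inference-time algorithms spend calls to a language model in order to find an output that passes a check. Botta et al. (2025) formalized this as a query problem. Their main lower bound (their Theorem 1) hides a single even-parity string in the support of a binary generator, so that $\Omega(2^D)$ calls are needed to find it. Later lower bounds relate the cost to how well the model covers good outputs (Foster et al., 2025; Rohatgi et al., 2025) and to the interface it offers (Rege, 2026). These results exhibit particular hard instances. They leave open how hard a *given* constraint is, and how informative a noisy verifier must be before the hardness disappears.

We answer both questions.

- **Every constraint.** Two statistics of the constraint's prefix tree determine its query complexity up to universal constants (Theorem 1). For parity, at the same success probability as the instance of Botta et al., the lower bound rises to $D(2^{D-1}-1)$. This is within an additive $D$ of optimal (Proposition 1).
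- **Noisy verifiers.** Suppose a verifier gives $I$ nats of evidence per prefix. For every constraint, we determine the logarithm of the complexity up to $O(\sqrt D)$ (Theorem 2). For parity, the bound $2^D$ becomes $\exp(D\max\{\ln 2-I,0\}+O(\sqrt D))$.
- **Backtracking is optimal.** For constraints with an entropy rate, we identify five regimes of verifier quality and prove matching bounds in each (Theorem 3). For parity with a binary verifier of error rate $\eta<1/2$, the cost is linear below $\eta\approx0.146$ and exponential above $\eta\approx0.223$. In between it is polynomial, with an explicit exponent.

## 2 Setup and notation

Let $\Sigma$ be a vocabulary of size $k\ge2$, and let $\emptyset\ne A\subsetneq\Sigma^D$ be the constraint. We write $u\preceq v$, and say that $v$ *extends* $u$, if $u$ is a prefix of $v$. An *antichain* is a set of strings none of which extends another. The symbol $\asymp$ denotes equality up to constant factors.

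**Definition 1 (Constrained generation; Botta et al., 2025).** A generator $\mathcal O$ assigns a next-token distribution to every string of length less than $D$. This defines a distribution $p_{\mathcal O}$ on $\Sigma^D$. A *solution* is a string $s\in A$ with $p_{\mathcal O}(s)>0$. The task is to output a solution, or FAIL if there is none.

A *sample call* at any chosen string returns an independent next token. A *logit call* returns the whole next-token distribution.

**Definition 2 (Query complexity).** The complexity of a class of generators is the least $T$ such that some randomized algorithm makes at most $T$ calls and is correct with probability at least $2/3$ on every generator in the class. We consider three cases.

- For an integer $m\ge1$, $Q_m^{\rm sample}$ is the complexity under sample access of the class with $p_{\mathcal O}(A)\in\{0\}\cup[1/m,1]$.
- $Q_m^{\rm logit}$ is the complexity of the same class under logit access.
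- For $0<\gamma\le1/k$, $Q_\gamma^{\rm floor}$ is the complexity under sample access of the class whose nonzero next-token probabilities are all at least $\gamma$.

The hard family of Botta et al. has $m=2^{D-1}$ and $\gamma=1/2$. An algorithm with error at most $1/10$ and expected cost at most $C$ can be cut off after $5C$ calls. Our lower bounds therefore also apply to expected cost, up to a factor of 5.

Algorithms know $A$. In particular, they have free use of the process verifier of Botta et al., which says whether a prefix has a completion in $A$. That verifier makes it easy to find a member of $A$, but the member may have probability zero.

**Definition 3 (The undecided tree).** A prefix is *dead* if none of its completions lies in $A$, and *live* otherwise. It is *safe* if all its completions lie in $A$. The prefixes that are neither dead nor safe are *undecided*, and they form a rooted tree $U$. A vertex of $U$ is a *fork* if it has at least two live children, and is *forced* otherwise.

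Every leaf of $U$ has both a dead child and a safe child. Every forced vertex has exactly one live child and at least one dead child.

**Definition 4 (Two statistics).** Let $H(u)$ be the largest number of vertices on a downward path in $U$ starting at $u$. For $m\in\{1,2,\dots,\infty\}$, set
$$\Lambda(m)=\max\Big\{\sum_{u\in Z}H(u):\ Z\subseteq U\text{ is an antichain},\ |Z|\le m\Big\}.$$
Let $F(m)$ be the largest number of forks in a union of at most $m$ root-to-leaf paths of $U$.

Both functions are nondecreasing and subadditive in $m$.

## 3 The undecided tree determines how hard generation is

**Theorem 1.** *For all $\Sigma,D,A,m,\gamma$ as above, with universal implied constants,*
$$\begin{aligned}
\text{(a)}\quad Q_m^{\rm sample}&\asymp D+\Lambda(m)+m\,(1+F(1)),\\
\text{(b)}\quad\ \ Q_m^{\rm logit}&\asymp D+\Lambda(m)+F(m),\\
\text{(c)}\quad\ \ Q_\gamma^{\rm floor}&\asymp D+\big(\Lambda(\infty)+F(\infty)\big)/\gamma .
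\end{aligned}$$

A generator can hide a way to succeed at a fork, or a way to fail at a forced vertex. The statistics $F$ and $\Lambda$ measure these two costs. We prove the lower bounds here and the upper bounds in Section 4.

*Proof of the lower bounds.* Fix a correct algorithm with budget $T$. Wherever we do not specify a generator, it emits a fixed default token, which leads to a live child if one exists.

We use the following fact throughout. Suppose no output is correct for both of two generators. Then two coupled runs with the same internal coins receive different replies with probability at least $1/3$.

*Step 1: the length.* The default generator produces one string $s\in A$, which is the only correct output. Changing its token at any of the $D$ proper prefixes of $s$ makes $s$ incorrect. Deterministic generators belong to all our classes. So each of these prefixes is queried with probability at least $1/3$, and $T\ge D/3$.

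*Step 2: forks.* Let $\mathcal T$ be a union of root-to-leaf paths of $U$. Define a generator $\mathcal O_{\mathcal T}$ with no solution as follows. At an internal vertex of $\mathcal T$, it moves to a child in $\mathcal T$. In (a) and (b), the child is chosen in proportion to the number of leaves of $\mathcal T$ extending it. In (c), it is chosen uniformly. At a leaf, the generator moves to a dead child.

Call $v\in\mathcal T$ an *exit* if it has a live child outside $\mathcal T$. Every leaf is an exit. A fork that is not an exit has at least two children in $\mathcal T$, and there are fewer such vertices than leaves. Hence the number of exits is at least half the number of forks in $\mathcal T$.

For an exit $v$, modify $\mathcal O_{\mathcal T}$ at $v$ alone: give probability $q$ to a live child outside $\mathcal T$, and scale the other probabilities by $1-q$. The modified generator has a solution. Under the natural coupling, a sample call at $v$ distinguishes the two generators with probability $q$. The run on $\mathcal O_{\mathcal T}$ must therefore make at least $1/(3q)$ expected calls at each exit. For $q=1$ this also holds for logit calls.

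- For (a), take one path with $F(1)$ forks, and $q=1/m$. Its forks and its leaf are all exits, so $T\ge m\max\{1,F(1)\}/3\ge F(m)/3$.
- For (b), take at most $m$ paths with $F(m)$ forks, and $q=1$. Every vertex of $\mathcal T$ is reached with probability at least $1/m$, so the modified generators are in the class. Thus $T\ge F(m)/6$.
- For (c), take $\mathcal T=U$ and $q=\gamma$. The floor is respected because $(1-\gamma)/(k-1)\ge\gamma$. Thus $T\ge F(\infty)/(6\gamma)$.

*Step 3: forced vertices.* Put $g=1$ in (a) and (b). Put $g=\gamma$ and $m=\infty$ in (c). Let $Z$ attain $\Lambda(m)$. For $z\in Z$, let $C_z$ be a longest downward path from $z$, and let $L_z$ count its forced vertices. The paths are disjoint, and $\sum_z L_z\ge\Lambda(m)-F(m)$. Discard those with $L_z=0$; if none remains, Step 2 suffices.

Consider the generator that routes its mass to $Z$ as in Step 2, follows $C_z$, and ends with a safe child. At forced vertices of $C_z$, it takes the live child with probability $g$ and a fixed dead child otherwise. Independently for each $z$, *block* a uniformly random forced vertex of $C_z$ by setting its live probability to zero.

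With all blocks present there is no solution. With one block removed there is a solution, of probability at least $1/m$ in (a) and (b). All these generators belong to the relevant class.

Fix $z$, and couple the fully blocked run with the run in which the block on $C_z$ is removed. They agree until the second run queries that block's location and receives the live token. The second run is independent of the location. So this happens within its first $\lfloor L_z/(6g)\rfloor$ calls to $C_z$ with probability at most $1/6$.

Since the runs disagree with probability at least $1/3$, the fully blocked run makes more than $L_z/(6g)$ calls to $C_z$ with probability at least $1/6$. Summing expectations over $z$ gives
$$T\ge\frac{\Lambda(m)-F(m)}{36g}.$$
Together with Steps 1 and 2, this proves all three lower bounds. ∎

**Corollary 1.** *Let $A$ be the set of binary strings of even parity. Then $Q_m^{\rm sample}\asymp Dm$ and $Q_\gamma^{\rm floor}\asymp2^D/\gamma$. For $m\le2^{D-1}$, $Q_m^{\rm logit}\asymp m(D-\log_2m)$.*

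*Proof.* Here $U$ contains all strings of length less than $D$, so $F(1)=D-1$ and $\Lambda(m)\le Dm$. For $m\le 2^{D-1}$, let $j=\lceil\log_2m\rceil$. Taking $m$ prefixes of length $j$ gives $\Lambda(m)\ge m(D-j)$. Any $m$ root-to-leaf paths cover at most $2m+m(D-j)$ vertices, which bounds both $\Lambda(m)$ and $F(m)$. Both statistics are constant for $m\ge2^{D-1}$. ∎

For parity we can also find the leading constant. We use the setting of Botta et al.'s theorem, in which every generator has a solution and cost is measured in expectation.

**Proposition 1.** *Let $A$ be even parity and $D,m\ge2$. There are $D$ generators, each with $p_{\mathcal O}(A)=1/m$, such that every always-correct algorithm makes at least $D(m-1)$ expected sample calls on one of them. Rejection sampling makes $Dm$.*

*Proof.* Fix an odd string $w$. Generator $\mathcal O_i$ follows $w$, except that it flips token $i$ with probability $1/m$. Off $w$, all generators use the default tokens. Each $\mathcal O_i$ has one solution, and these solutions are distinct.

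Until a flip is seen, the transcript has positive probability under every $\mathcal O_i$, so the algorithm cannot stop. Fix its coins. Suppose that, while no flip is seen, $n_i$ of its first $t$ calls go to $w_{1:i-1}$. For uniform $i$, convexity shows that it makes more than $t$ calls with probability at least
$$\frac1D\sum_i(1-1/m)^{n_i}\ge(1-1/m)^{t/D}.$$
The sum over $t\ge0$ is at least $D/\ln\frac m{m-1}\ge D(m-1)$. Rejection sampling draws $m$ strings in expectation, at $D$ calls each. ∎

## 4 Checking drafts from right to left is optimal

To each $u\in U$ that has a safe child, attach one *terminal* child, which stands for all the safe children of $u$. A *draft tree* is a union of root-to-terminal paths.

An edge out of $u$ is *confirmed* when a reply at $u$ shows that a corresponding token has positive probability. A confirmed root-to-terminal path gives a safe prefix of positive probability, and at most $D$ further calls extend it to a solution. We search for such a path by calling the following procedure at the root. We output FAIL if it finds none or if the draft tree is empty. The way an edge is tested will depend on the class of generators.

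> **Algorithm 1: Check$(c)$**
> 1. If $c$ is a terminal, start with the one-vertex path $c$. Otherwise, call Check on the children of $c$ in uniformly random order until one call returns a path. If none does, fail.
> 2. If $c$ is the root, return the path.
> 3. *Test* the edge from the parent of $c$ to $c$. If the test confirms it, return the path extended by this edge. Otherwise, fail.

Each edge is tested at most once. The random order often does better.

**Lemma 1.** *Suppose the draft tree has at most $M$ terminals. Suppose also that the outcome and number of tests of each call to Check are independent of what happened in the recursion before that call began. Then the expected number of tests is at most $6\Lambda(M)+2F(M)$.*

*Proof.* Let $d_c$ be the largest number of vertices on a downward path from $c$ in the draft tree. Let $\lambda_c$ be the largest sum of $d$ over an antichain in the subtree of $c$. Let $q_c$ be the success probability of Check$(c)$, and $t_c$ its expected number of tests. We prove by induction that
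$$t_c\le2\lambda_c-q_c(\lambda_c-d_c).\tag{1}$$
For a terminal, this reads $1\le2$.

For any other vertex, draw in advance the independent outcomes $o_i\in\{0,1\}$ of its children. Whether child $i$ is visited is independent of that child's outcome and cost. So the expected cost of line 1 is at most
$$\mathbb E\sum_{i\text{ visited}}\big(2\lambda_i-o_i(\lambda_i-d_i)\big).$$
Condition on the outcomes, and note that $\sum_i\lambda_i\le\lambda_c$. If every child fails, the sum is at most $2\lambda_c$. Otherwise, each failing child is visited with probability at most $1/2$, and exactly one successful child is visited. The sum then has expectation at most $\lambda_c+d_c-1$, and at most one more test follows.

Let $q'\ge q_c$ be the probability that some child succeeds. We obtain $t_c\le2\lambda_c-q'(\lambda_c-d_c)$. This implies (1), since $\lambda_c\ge d_c$.

It remains to bound $\lambda$ at the root. An antichain has at most $M$ members. Those in $U$ satisfy $d_c\le H(c)+1\le2H(c)$, so they contribute at most $2\Lambda(M)$. Each terminal contributes 1, and its parent is a fork or a leaf of $U$. Hence there are at most $F(M)+\Lambda(M)$ terminals, and $\lambda\le3\Lambda(M)+F(M)$. ∎

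*Proof of the upper bounds in Theorem 1(a,b).* Start $M=3m$ rollouts. Give each rollout its own independent next-token sample at each vertex of $U$, to be requested only when needed.

At a fork, a rollout reads and follows its sample. At a forced vertex, it moves to the live child without reading anything. It is discarded if it reaches a dead prefix, and it ends at a terminal if it reaches a safe one. The surviving rollouts form the draft tree. This stage uses at most $MF(1)$ sample calls.

Edges out of forks are already confirmed. To test an edge out of a forced vertex $u$, go through the unretired rollouts that use the edge, reading their samples at $u$. Retire each rollout whose sample is dead, and stop at the first live sample. The test fails if no rollout remains. Checking thus uses at most one call per test, plus $M$ calls for retirements.

Sibling subtrees use disjoint sets of rollouts, and no rollout through $c$ is retired before Check$(c)$ begins. So Lemma 1 applies conditionally on the drafting stage. The expected total cost is at most
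$$MF(1)+M+6\Lambda(M)+2F(M)+D.$$
With logit access, one call at a vertex supplies all samples there. The first two terms are then replaced by $F(M)$.

Suppose $p_{\mathcal O}(A)\ge1/m$. With probability at least $1-e^{-3}$, the samples of some rollout, including its unread ones, lead from the root to a safe prefix. That rollout survives drafting and is never retired, so every test on its path passes. By induction from its terminal, Check succeeds whenever it is called on that path, and in particular at the root.

If there is no solution, the algorithm always outputs FAIL. Cutting it off at five times its expected-cost bound leaves error below $1/3$. Subadditivity finishes the proof. ∎

For part (c), making each test reliable separately would cost a logarithmic factor. We avoid this by letting unused calls carry over along a path.

**Lemma 2.** *Suppose the generator has floor $\gamma$, and let $0<\delta<1$. On any draft tree, the tests can be implemented so that Lemma 1 applies and the number of calls is at most $1/(\gamma\delta)$ times the number of tests. If the tree has a root-to-terminal path of positive probability, Check succeeds with probability at least $1-\delta$.*

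*Proof.* Each test tries to extend a path that is growing upward from one terminal. Charge the test and its calls to that terminal. In the $j$th test charged to a terminal, draw fresh samples until the edge is confirmed. Give up if the total number of calls charged to the terminal would exceed $j/(\gamma\delta)$. The cost bound follows. So does the independence condition, since a call to Check uses only the terminals in its own subtree.

Fix all the random orders. Let $x$ be the first terminal in depth-first order whose path has positive probability. No earlier terminal can have a confirmed path up to an ancestor of $x$, since its whole path would then have positive probability. So Check reaches $x$ and tests its edges in succession.

The waiting times to confirm these edges are dominated by independent geometric variables of mean $1/\gamma$. The running averages of those variables form a nonnegative reverse martingale. By Doob's maximal inequality, the averages ever exceed $1/(\gamma\delta)$ with probability at most $\delta$. ∎

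*Proof of the upper bound in Theorem 1(c).* Use the draft tree containing every terminal. Apply Lemmas 1 and 2 with $\delta=1/10$, and cut off as before. ∎

**Remark 1.** The complexity can be smaller than the size of $U$. Let $D=2^r$, and let $A$ consist of the binary strings that vanish outside the positions $D-2^j$, $0\le j<r$. A live prefix with $t\ge1$ tokens remaining is undecided and has $2^{\lceil\log_2t\rceil}\ge t$ completions in $A$. Hence $|U|\asymp D\log D$, whereas $\Lambda(\infty)$ and $F(\infty)$ are at most $|A|=D$.

## 5 Backtracking with a noisy verifier: a sharp threshold

The lower bounds above hold for algorithms that know $A$ completely. To remove them, a verifier must also know something about the generator. We now ask how much.

**Definition 5 (Noisy verifier).** A string is *good* if it is a prefix of a solution, and *bad* otherwise. Let $P_0,P_1$ be known distributions with full support on a finite set $\mathcal Y$. Every nonempty string $v$ of length at most $D$ has an independent score $Y_v$, drawn from $P_1$ if $v$ is good and from $P_0$ if it is bad. A verifier call at $v$ returns $Y_v$. Repeating the call returns the same score, as it would with a trained classifier.

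Let $Q^{\rm noisy}$ be the complexity of the floor-$\gamma$ class with this verifier, counting both sample calls and verifier calls. The success probability includes the randomness of the scores. In this section, constants may depend on $k,\gamma,P_0,P_1$.

Let $I$ and $\sigma^2$ be the mean and variance of $\ln(P_1/P_0)$ under $P_1$, so that $I=\mathrm{KL}(P_1\|P_0)$. Let $N_r(u)$ count the undecided extensions of $u$ by $r$ tokens.

**Theorem 2.** *For every constraint $A$,*
$$\ln Q^{\rm noisy}=\ln\Psi+O(\sqrt D),\qquad\text{where }\ \Psi=\max_{u\in U,\ r\ge0}N_r(u)\,e^{-Ir}.$$

In words, the verifier divides the branching of $U$ by $e^I$ at each level. When that branching is regular, we can be much more precise.

**Definition 6 (Rate).** A sequence of constraints, one for each length $D$, has *rate* $h>0$ if the following hold for a constant $K\ge1$.

1. $N_r(u)\le Ke^{hr}$ for all $u\in U$ and all $r$.
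2. For some $n\ge D-K$, there is a distribution $\pi$ on undecided strings of length $n$ with $\pi(v)\le Ke^{-h(|v|-|u|)}\pi(u)$ whenever $u\preceq v$. Here $\pi(v)$ is the probability of extending $v$.

Parity has rate $\ln2$, with $n=D-1$ and $\pi$ uniform. For another example, take the label sequences of walks from a fixed state of a strongly connected deterministic automaton, with some transition missing and spectral radius $e^h>1$. Every live prefix that ends at least a fixed distance before $D$ is undecided. A positive right Perron eigenvector $f$ gives condition 1. Giving each transition $a\to b$ probability $e^{-h}f(b)/f(a)$ gives condition 2.

The Rényi divergence of order $\alpha\in(0,1)$ is
$$R_\alpha=\frac1{\alpha-1}\ln\sum_yP_1(y)^\alpha P_0(y)^{1-\alpha}.$$
If $P_0\ne P_1$, it increases continuously and strictly from $0$ to $I$.

**Theorem 3.** *Consider constraints of rate $h$, and let $D\to\infty$. Constants may also depend on $h$ and $K$.*

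*(i) If $I<h$, then $\ln Q^{\rm noisy}=(h-I)D+\zeta\sigma\sqrt D+o(\sqrt D)$, where $\zeta$ is the $2/3$-quantile of a standard normal variable.*

*(ii) If $I=h$, then $\ln Q^{\rm noisy}=\omega\sigma\sqrt D+o(\sqrt D)$, where $\omega$ is the $2/3$-quantile of $\max_{t\le1}|\beta_t|$ for a standard Brownian motion $\beta$.*

*(iii) If $I>h$, let $\alpha$ solve $R_\alpha=h$. Then*
$$Q^{\rm noisy}\asymp\begin{cases}D^{\alpha/(1-\alpha)}&\text{if }\alpha>1/2,\\ D\ln D&\text{if }\alpha=1/2,\\ D&\text{if }\alpha<1/2.\end{cases}$$

For example, take parity and a binary verifier whose answer is flipped with probability $\eta<1/2$. Then $I=(1-2\eta)\ln\frac{1-\eta}\eta$ and $R_{1/2}=-\ln(4\eta(1-\eta))$. We have $R_{1/2}=\ln2$ at $\eta=(2-\sqrt2)/4\approx0.146$, and $I=\ln2$ at $\eta\approx0.223$.

The proofs use the accumulated evidence and the *value* of a prefix:
$$\ell(v)=\sum_{j=1}^{|v|}\ln\frac{P_1(Y_{v_{1:j}})}{P_0(Y_{v_{1:j}})},\qquad S(v)=\ell(v)-h|v|.$$
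Along a good path, the values form a random walk $S_0=0,S_1,\dots$. Its steps $X$ have mean $I-h$ and are bounded in absolute value by a constant $B$. Write
$$\Delta_n=\max_{0\le i\le j\le n}(S_i-S_j)$$
for its largest drop. A large drop makes the good path resemble many bad ones, and this determines the cost.

In case (iii), put $\theta=1-\alpha$. The equation $R_\alpha=h$ is equivalent to each of
$$\mathbb E_{P_1}e^{-\theta X}=1,\qquad\mathbb E_{P_0}e^{h+\alpha X}=1.\tag{2}$$

### 5.1 Every algorithm pays for drops in value

Let $\pi$ be a distribution on undecided strings of length $n$. For each $y$ in its support, fix completions $y^+\in A$ and $y^-\notin A$. For the first $n$ steps, the generator $\mathcal O_\emptyset$ chooses uniformly among the children $v$ with $\pi(v)>0$. On reaching $y$, it follows $y^-$.

The generator $\mathcal O_z$ differs only at extensions of $z$, where it follows $z^+$. Its only solution is $z^+$, and it has floor $1/k$. For parity this is exactly the family of Botta et al. We draw $z\sim\pi$.

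For the next lemma only, allow the more general value $S(v)=\ell(v)-c(v)$. Here $c$ is any fixed function such that $\pi(v)\le Ke^{-(c(v)-c(u))}\pi(u)$ whenever $u\preceq v$ and $\pi(v)>0$.

For $i<n$ and $x>0$, let $\mathcal L(i,x)$ consist of the minimal extensions $v$ of $z_{1:i}$ with $\pi(v)>0$ and $S(v)\le S(z_{1:i})-x$. This is an antichain. A call, or the final output, *touches* $v$ if its string extends $v$. Each one touches at most one member of $\mathcal L(i,x)$.

**Lemma 3.** *For any algorithm and integer $t\ge0$, the probability that one of the first $t$ distinct members of $\mathcal L(i,x)$ to be touched is a prefix of $z$ is at most $Kte^{-x}$.*

*Proof.* Condition on $z_{1:i}=u$. Let $\mathbb P_u$ be a reference experiment with generator $\mathcal O_\emptyset$, in which scores follow $P_1$ on prefixes of $u$ and $P_0$ elsewhere. For $v$ extending $u$, let $E_v$ be the event that $v$ belongs to $\mathcal L(i,x)$ and is among the first $t$ members touched.

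To decide $E_v$, it suffices to run the algorithm until it first touches $v$. So $E_v$ depends only on the algorithm's coins, the generator's replies at strings not extending $v$, and the scores of strings that do not properly extend $v$.

Given $v\preceq z$, the law of these data differs from that under $\mathbb P_u$ only in the scores on the path from $u$ to $v$. The likelihood ratio is $e^{\ell(v)-\ell(u)}$, which on $E_v$ is at most $e^{c(v)-c(u)-x}$. Therefore
$$\mathbb P(v\preceq z,\ E_v\mid u\preceq z)\le Ke^{-x}\,\mathbb P_u(E_v).$$
Sum over $v$, using that at most $t$ of the events $E_v$ occur together. ∎

A correct output touches every prefix of $z$. Let $\Delta_n$ be the largest drop along $z$. Taking $t=T+1$ and a union bound over $i$ shows that an algorithm with budget $T$ satisfies
$$\mathbb P(\text{success})\le\mathbb P(\Delta_n<x)+KD(T+1)e^{-x}.\tag{3}$$

*Proof of the lower bounds in Theorem 3(iii).* Use $\pi$ from Definition 6 and $c(v)=h|v|$. For fixed coins, the algorithm has at most $(k+|\mathcal Y|)^T$ possible outputs. Each equals $z^+$ with probability at most $Ke^{-hn}$. Hence $T=\Omega(D)$, which settles the case $\alpha<1/2$.

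For the other cases, extend the walk along $z$ indefinitely with independent steps. Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the times of its strict new maxima. The excursions between these times are independent and identically distributed. They have finite mean length, because the drift is positive. By the law of large numbers, some deterministic $\nu=\Theta(D)$ satisfies $\tau_\nu\le n$ with probability $1-o(1)$.

The depth of excursion $r$ is $G_r=\max_{\tau_{r-1}\le j<\tau_r}(S_{\tau_{r-1}}-S_j)$. By (2), $e^{-\theta S_j}$ is a martingale. Stopping it when the walk leaves $(-x,0]$ gives
$$1\le\mathbb Ee^{-\theta S_{\tau_1}}+e^{\theta(x+B)}\,\mathbb P(G_1\ge x).$$
Since $S_{\tau_1}>0$, there is a constant $c_0>0$ with
$$\mathbb P(G_r\ge x)\ge c_0e^{-\theta x}\quad\text{for all }x>0.\tag{4}$$

*The case $\alpha>1/2$.* Choose $x$ with $e^{\theta x}=\varepsilon D$. For a small constant $\varepsilon$ and large $D$, (4) gives
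$$\mathbb P(\Delta_n<x)\le\big(1-c_0/(\varepsilon D)\big)^\nu+o(1)\le1/3.$$
By (3), $T+1\ge e^x/(3KD)=\Omega(D^{1/\theta-1})=\Omega(D^{\alpha/(1-\alpha)})$.

*The case $\alpha=1/2$.* Here drops of all sizes contribute. Let $J=\lfloor\ln D\rfloor$ and $x_r=\min\{\lfloor G_r\rfloor,J\}$. Set $w_r=e^{x_r/2}$ if $x_r\ge1$, and $w_r=0$ otherwise. By (4),
$$\mathbb Ew_r\ge\sum_{x=1}^J\big(e^{x/2}-e^{(x-1)/2}\big)c_0e^{-x/2}=\Omega(J).$$
Since $w_r\le\sqrt D$, the variance of $\sum_{r\le\nu}w_r$ is at most $\sqrt D$ times its mean. By Chebyshev's inequality, this sum is at least $c_1DJ$ with probability $1-o(1)$, for some constant $c_1>0$.

For $i<n$ and $x\in\{1,\dots,J\}$, give the pair $(i,x)$ weight $e^{x/2}$. Call the pair *lucky* if the event of Lemma 3 occurs with $t=\lfloor\varepsilon e^{x/2}\rfloor$. The expected total weight of lucky pairs is at most $K\varepsilon DJ$. For a small constant $\varepsilon$, that total is at most $c_1DJ/2$ with probability at least $0.9$.

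For large $D$, there is therefore a successful run in which $\tau_\nu\le n$ and both weight bounds hold. In this run, take $r\le\nu$ with $x_r\ge1$ and $(\tau_{r-1},x_r)$ not lucky. The antichain $\mathcal L(\tau_{r-1},x_r)$ contains $z_{1:j}$ for some $j<\tau_r$. This member is touched, so at least $\lfloor\varepsilon w_r\rfloor$ calls touch other members first.

Each of those calls extends $z_{1:\tau_{r-1}}$ but not $z_{1:j}$. Its longest common prefix with $z$ thus has length in $[\tau_{r-1},\tau_r)$, so different $r$ account for different calls. We conclude that $T\ge\varepsilon c_1DJ/2-\nu=\Omega(D\ln D)$. ∎

### 5.2 Pruned search finds the optimal exponent

Let $\bar U$ be $U$ together with the safe children of its vertices. Every good vertex of $\bar U$ extends to a good leaf of $\bar U$. Our algorithms search $\bar U$ using only the verifier. The leaves they reach define a draft tree, which is then checked against the generator using Lemma 2. If there is no solution, they always output FAIL, so we assume below that one exists.

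**Lemma 4.** *Suppose $h\ge0$ and $N_r(u)\le Ke^{hr}$ for all $u\in U$ and all $r$. For every $x>0$, some algorithm makes $O(KD^4e^x)$ calls and succeeds with probability at least $\mathbb P(\Delta_D<x)-2/D$.*

*Proof.* Search $\bar U$ depth-first in lexicographic order. Refuse to enter $v$ if $S(u)-S(v)\ge x$ for some $u\preceq v$. Let $s$ be the first good leaf in this order. With probability at least $\mathbb P(\Delta_D<x)$, no prefix of $s$ is refused.

Any other vertex $v$ preceding $s$ leaves the path to $s$ at some vertex $u$, and all prefixes of $v$ longer than $u$ are bad. Put $r=|v|-|u|$. Since $\mathbb E_{P_0}e^X=e^{-h}$, Markov's inequality shows that $v$ is entered with probability at most $e^{x-hr}$. There are at most $kKe^{hr}$ such vertices for each $u$ and $r$.

The expected number of entered vertices up to $s$ in the order is thus $O(KD^2e^x)$. Stop after entering $D$ times this many vertices, which loses probability at most $1/D$. Each entered vertex costs at most $k$ verifier calls. Finish with Lemma 2, using $\delta=1/D$. ∎

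*Proof of Theorem 2.* For bounded $D$, both $\ln Q^{\rm noisy}$ and $\ln\Psi$ are bounded, so assume $D$ is large.

For the upper bound, apply Lemma 4 with $h=I$ and $K=\Psi$. The walk has mean zero. Kolmogorov's maximal inequality gives $\mathbb P(\Delta_D<x)\ge0.9$ for some $x=O(\sqrt D)$.

For the lower bound, let $u,r$ attain $\Psi$. Let $\pi$ be uniform on the $N_r(u)$ undecided extensions, and use (3) with $c=-\ln\pi$ and $K=1$. The drop from $u$ to $z$ is $\ln N_r(u)-(\ell(z)-\ell(u))$. By Chebyshev's inequality, it is at least $x=\ln\Psi-2\sigma\sqrt D$ with probability at least $3/4$. If $x\le0$, there is nothing to prove. Otherwise (3) gives $T+1\ge e^x/(3D)$. ∎

*Proof of Theorem 3(i,ii).* We first find the limit law of $\Delta_D$. If $I<h$, then
$$0\le\Delta_D+S_D\le\max_{i\le D}S_i+\max_{j\le D}(S_D-S_j).$$
Both maxima are bounded in probability, since the drift is negative. By the central limit theorem, $(\Delta_D-(h-I)D)/\sqrt D$ converges in law to $\mathcal N(0,\sigma^2)$.

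If $I=h$, Donsker's theorem shows that $\Delta_D/\sqrt D$ converges to $\sigma\max_{s\le t\le1}(\beta_s-\beta_t)$. By Lévy's identity, this has the law of $\sigma\max_{t\le1}|\beta_t|$. The same limits hold for $\Delta_n$, since $|\Delta_D-\Delta_n|\le KB$.

Let $x_D$ be the claimed expression for $\ln Q^{\rm noisy}$ without its error term, and fix $\varepsilon>0$. The probability that the drop is less than $x_D+\varepsilon\sqrt D$ has a limit above $2/3$. For $x_D-\varepsilon\sqrt D$, the limit is below $2/3$. Lemma 4 and (3) now give $|\ln Q^{\rm noisy}-x_D|\le\varepsilon\sqrt D+O(\ln D)$. ∎

**Remark 2.** The lower bound in (i) holds even if verifier calls are free. Compare with the experiment that has generator $\mathcal O_\emptyset$ and all scores drawn from $P_0$. The whole score table has likelihood ratio $e^{\ell(z^+)}$, and the generators agree until a generator call extends $z$. The generator calls and the output touch at most $T+1$ strings of length $n$. So for every $x$, the success probability is at most $\mathbb P(\ell(z^+)>x)+K(T+1)e^{x-hn}$. The central limit theorem gives the same bound as before.

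### 5.3 Best-first backtracking is optimal above the threshold

A fixed pruning threshold pays for the worst drop at every position. The next algorithm backtracks only as far as the current drop requires.

> **Algorithm 2: Best-first backtracking**
> 1. Put the empty string in a pool.
> 2. Repeat $T$ times, or until the pool is empty: remove a vertex of largest value $S$, breaking ties lexicographically. If it is a leaf of $\bar U$, record it. Otherwise, query the scores of its children in $\bar U$ and add them to the pool.
> 3. Run Check on the draft tree of the recorded leaves, using Lemma 2 with $\delta=1/10$.

The draft tree has at most $T$ edges, so the algorithm makes $O(T)$ calls. The generator may have exponentially many solutions, and we must show that they do not distract the search.

*Proof of the upper bounds in Theorem 3(iii).* Run line 2 without a budget until a good leaf is removed, and let $T^*$ be the number of removals. It suffices to choose $T$ with $\mathbb P(T^*>T)\le1/5$.

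For each good $v\in U$, fix a good leaf $s^v$ extending it. Define
$$\mu_v=\min_{v\prec w\preceq s^v}\big(S(w)-S(v)\big),\qquad W_v=\max\{0,-\mu_v\}.$$
After $v$ is removed, and until the run ends, the pool contains some $w$ with $v\prec w\preceq s^v$. Hence
$$\text{every vertex removed after }v\text{ has value at least }S(v)+\mu_v.\tag{5}$$
No score of a proper extension of $v$ is read before $v$ is removed. So the event that $v$ is removed is independent of all those scores.

*Good vertices.* By (2) and the maximal inequality for nonnegative martingales, $\mathbb P(W_v\ge x)\le e^{-\theta x}$. Let $2\varepsilon>0$ be the largest possible step of the walk. Conditioning on the first step gives
$$\mathbb P(\mu_v\ge\varepsilon)\ge P_1(X=2\varepsilon)\,(1-e^{-\theta\varepsilon})=:c_2>0.$$
By (5), the values of the removed good vertices with $\mu_v\ge\varepsilon$ increase by at least $\varepsilon$ from one to the next. All values lie in $[-BD,BD]$, so there are at most $1+2BD/\varepsilon$ such vertices. By independence,
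$$\sum_{v\in U\text{ good}}\mathbb P(v\text{ is removed})\le\frac{1+2BD/\varepsilon}{c_2}=O(D).\tag{6}$$

*Bad vertices.* For $x\ge0$, let $Z_v(x)$ count the bad $w\in\bar U$ whose longest good prefix is $v$ and which satisfy $S(w)-S(v)\ge-x$. By (2), $\tilde P(y)=P_0(y)e^{h+\alpha X(y)}$ is a probability distribution. Changing measure gives
$$\mathbb EZ_v(x)\le kK\sum_{r\ge1}e^{hr}\,\mathbb P_{P_0}(S_r\ge-x)=kK\sum_{r\ge1}\mathbb E_{\tilde P}\big[e^{-\alpha S_r};\,S_r\ge-x\big].$$

The function $a\mapsto\mathbb E_{P_0}e^{h+aX}$ is strictly convex, and it equals 1 at $a=\alpha$ and at $a=1$. Its derivative at $\alpha$, which is $\mathbb E_{\tilde P}X$, is therefore negative. By the strong Markov property, the walk under $\tilde P$ spends expected time at most $\sum_{r\ge0}\mathbb P_{\tilde P}(|S_r|\le1)$ in any unit interval. This sum is finite by Hoeffding's inequality. Summing over the intervals $[-x+j,-x+j+1)$ for $j\ge0$ yields
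$$\mathbb EZ_v(x)=O(e^{\alpha x}).\tag{7}$$

*Total cost.* Charge each removed bad vertex to its longest good prefix. By (5),
$$T^*\le1+\sum_{v\in U\text{ good}}\mathbf 1\{v\text{ is removed}\}\big(1+Z_v(W_v)\big).$$
The process $Z_v$ depends only on bad scores below $v$, and $W_v$ only on good scores below $v$. They are independent of each other and of the indicator.

Put $\rho=(1-\alpha)/\alpha$, so that $\mathbb P(e^{\alpha W_v}\ge t)\le t^{-\rho}$. Conditioning on $W_v$ and using (7) and concavity,
$$\mathbb E\min\{1+Z_v(W_v),T\}=O\big(\mathbb E\min\{e^{\alpha W_v},T\}\big)=O\Big(1+\int_1^Tt^{-\rho}\,dt\Big).$$
The map $y\mapsto\min\{y,T\}$ is subadditive on nonnegative numbers. So (6) gives
$$\mathbb P(T^*>T)\le\frac{\mathbb E\min\{T^*,T\}}T=O\Big(\frac DT\Big(1+\int_1^Tt^{-\rho}\,dt\Big)\Big).$$
This is at most $1/5$ when $T$ is a large constant multiple of $D$ (if $\rho>1$), of $D\ln D$ (if $\rho=1$), or of $D^{1/\rho}$ (if $\rho<1$). These are the three claimed bounds. ∎

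## 6 Related work

**Lower bounds for generation.** The closest work is Botta et al. (2025), from which we take the task and the hidden-prefix family of Section 5.1. Up to a constant factor, their lower bound is the case $\gamma=1/2$ of Corollary 1. Foster et al. (2025) show that coverage limits the efficiency of alignment. Rohatgi et al. (2025) give an intractability result for outcome-only feedback. Rege (2026) separates rollout access from chosen-prefix access, and our lower bounds allow the stronger of the two. Computational hardness, as in Theorem 2 of Botta et al. and in Pachet and Roy (2026), is a separate question that we do not address.

**Imperfect process verifiers.** Botta et al. study backtracking with trained verifiers experimentally. Rohatgi et al. (2025) analyze a random walk that samples from a tilted distribution using an approximate value function, under multiplicative or average-case error assumptions. Our goal is a single solution, and our verifier gives a score with persistent independent noise.

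**Formula evaluation.** Deciding whether a draft tree has a supported path is a read-once AND–OR problem. Evaluating children in random order, and tracking the costs of success and failure separately, come from Snir (1985) and Saks and Wigderson (1986). Lemma 1 solves this recursion for our trees in terms of antichains. Skipping forced tokens is a familiar decoding optimization, used for example by Zheng et al. (2024).

**Search in noisy trees.** The value $S$ is an analogue of the metric of Fano (1963), and line 2 of Algorithm 2 is the stack algorithm of Zigangirov (1966) and Jelinek (1969). Heavy-tailed search cost caused by bursts of noise is classical in sequential decoding (Jacobs and Berlekamp, 1967; Arıkan, 1996). Our two thresholds correspond to its capacity and cutoff rate.

For a single planted path, Coughlan and Yuille (2002) obtain linear expected search cost under a Bhattacharyya-type condition, and Arias-Castro et al. (2008) study detection thresholds. Boczkowski et al. (2016) find a threshold for search with permanently noisy directional advice. Pruning by accumulated score goes back at least to Karp and Pearl (1983); see also Pemantle (2009).

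Section 5 builds on these ideas. Its contributions are the formula for arbitrary constraints, lower bounds that are tight in each regime against all adaptive algorithms, and upper bounds that hold for an arbitrary unknown set of solutions.

## 7 Conclusion

The query complexity of constrained generation can be read off the tree of undecided prefixes, and knowing the constraint does not by itself make the task easy. A verifier that also knows about the generator removes the exponential cost once its evidence per token exceeds the entropy rate of that tree. Backtracking then achieves the optimal cost up to a constant factor.

Our results on noisy verifiers assume independent scores with known distributions. Correlated errors remain open, as does a constant-factor version of Theorem 2 for constraints without a rate.
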